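# Caching MCTS-SPIBB Without Changing Its Expected Return

Claude

*Autonomous unpublished manuscript*

## Abstract

MCTS-SPIBB improves a baseline policy by running a randomized search at every visited state. We ask whether its answers can be stored and reused. Storing the first answer can turn an improvement over the baseline into a loss, at any simulation budget of at least three. We give a different rule, which erases loops from the agent's own trajectory, needs no model, and stores one answer per state. The setting is a finite MDP whose episodes end with probability $1-\gamma$ at each step, with a fixed planner whose calls are independent. We prove that every episode has exactly the same expected return as replanning in the true environment, where the expectation includes the randomness of the cache. Over infinitely many episodes, the expected number of searches at a state is at most the number that replanning runs there in one episode started there. No exact scheme needs fewer at a state where some episode starts and an unused exit is available. Preserving the whole return distribution can instead require a number of searches logarithmic in the number of episodes.

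## 1. Introduction

Safe policy improvement (SPI) seeks a policy that performs at least about as well as a deployed baseline. SPIBB (Laroche et al., 2019) pursues this goal by keeping the baseline's probabilities on rarely observed actions. MCTS-SPIBB (Castellini et al., 2023) replaces its global computation with a tree search at each state the agent visits.

The search is random, so it defines two different agents. The *replanning agent* searches again at every visit, as the online algorithm prescribes. The *first-answer agent* searches once per state and keeps the result. The convergence and safety experiments of Castellini et al. concern the second kind of agent, since they compute the policy in all states and evaluate the resulting table.

When states can recur, the two agents have different values. A decision to wait costs one step if it is reconsidered, but it can cost the whole episode if it is stored. Replanning, for its part, keeps paying for searches at states it has already seen many times. Can an agent stop searching at familiar states and still have exactly the value of replanning? This appears difficult in SPI, because the effect of storing an answer depends on the true transition model, which is unknown, and on the planner's answer distribution, which can only be sampled.

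We show that it is possible for finite MDPs with geometrically terminated episodes and independent planner calls. Write $H=1/(1-\gamma)$. Our contributions are:

i) an online rule, the *loop-erased cache* (LEC), that has the expected return of replanning in every episode, including those in which the cache is only partly filled (Theorem 5.2);

ii) a lifetime bound of $G(x,x)\le H$ expected searches at each state $x$, where $G(x,x)$ is the expected number of visits to $x$ in one replanning episode from $x$, and a lower bound with the same constant when some episode starts at $x$ and $x$ has an unused exit (Theorems 5.4 and 5.5);

iii) a proof that preserving the return distribution over $k$ episodes costs $(1+o(1))\ln k/\ln(1/\gamma)$ searches per state in the worst case (Theorem 5.6);

iv) instances on which exactly one of the two agents above improves on the baseline, and bounds of tight order on the ratio of their worst-state losses (Section 6).

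## 2. Related Work

**Safe policy improvement** controls the error caused by limited data (Thomas et al., 2015; Petrik et al., 2016; Laroche et al., 2019). Castellini et al. (2023) study the further error caused by a finite search with UCT (Kocsis & Szepesvári, 2006). We study the effect of reusing search results. Kong & Indelman (2026) skip replanning in POMDPs by means of open-loop simplifications. Our rule treats the planner as a black box.

**Mixtures of deterministic policies.** Randomizing once and randomizing at every visit are equivalent under perfect recall (Kuhn, 1953), but not under memory restrictions (Piccione & Rubinstein, 1997; Main & Randour, 2022). The closest result to ours is due to Feinberg & Rothblum (2012). Given the model and the policy's probabilities, they compute a mixture of deterministic stationary policies with the same occupancy measure as a given randomized one. LEC needs neither input, works only at visited states, and is exact while the deterministic policy is still being drawn. Müller & Montúfar (2022) express occupancy measures as ratios of determinants and give the mixing weights for a change at one state. Our mixture identity (4) follows directly from such formulas, and we do not claim it as a contribution.

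**Loop-erased walks.** LEC adapts Wilson's (1996) spanning tree algorithm, in its version with killing (see Avena & Gaudillière, 2013). The determinant calculations in Lemma 5.1 and Theorem 5.4 follow the classical analysis of that algorithm (Marchal, 2000; Lawler & Limic, 2010). To our knowledge, the exactness of an agent that acts while this process runs is new, as are the lower bounds on planner calls.

## 3. Background

### 3.1. MCTS-SPIBB

The true environment is a finite MDP with discount factor $\gamma\in(0,1)$. Throughout, an episode ends after each action with probability $1-\gamma$, independently of everything else. Expected total reward therefore equals discounted value.

Fix a baseline $\pi_0$, a dataset of $|\mathcal D|$ transitions and a threshold $N_\wedge$. An action is *bootstrapped* at a state if it occurs there fewer than $N_\wedge$ times in the data. At each state, MCTS-SPIBB builds a new tree from $m$ simulations of the estimated model and selects a non-bootstrapped action $u$, which we call its *answer*. It then plays each bootstrapped action with its baseline probability and plays $u$ with the remaining probability.

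### 3.2. The Decision Process

The answer matters only on the set $X$ of states with at least two non-bootstrapped actions. Note that $|X|\le|\mathcal D|/(2N_\wedge)$.

We observe the environment only on $X$. A *step* $(x,u,y)$ applies answer $u$ at $x$ and lasts until the next visit $y\in X$ or the end of the episode, written $y=\dagger$. Let $P(y|x,u)$ be its true transition probability and $r(x,u)$ its expected reward. Then
$$\kappa(x,u):=P(\dagger|x,u)\ge1-\gamma .$$

A *planner* returns an independent sample from a fixed distribution $\sigma(\cdot|x)$ at each call. Sections 4 and 5 use only this description, so they apply to any randomized stationary policy that can be sampled. A *table* $d$ is a deterministic planner. Define
$$P_\sigma(x,y)=\sum_u\sigma(u|x)P(y|x,u),\qquad G_\sigma=(I-P_\sigma)^{-1},$$
as matrices indexed by $X$. The rows of $G_\sigma$ sum to at most $H$. We drop the subscript when it is clear. We write $V^\sigma$ for the value of replanning and $V^*$ for the value of the optimal table.

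### 3.3. Exact Agents

An *agent* chooses answers using its past observations, its own randomness and planner calls. It keeps its memory between episodes.

Episode $k$ starts at $z_k\in X$. These states are fixed in advance; start states drawn independently of the agent are handled by conditioning. The part of an episode before it reaches $X$ is the same for all agents, and we ignore it.

Let $O_k(x,u)$ be the expected number of times the agent applies $u$ at $x$ in episode $k$. The expectation covers all randomness, including earlier episodes. The agent is **exact** if, for every planner and all $k,x,u$,
$$O_k(x,u)=G_\sigma(z_k,x)\,\sigma(u|x).$$
The right side is the occupancy measure of replanning. An exact agent therefore matches replanning in expected reward and in every expected additive cost.

## 4. Method

### 4.1. LEC: Overview

LEC treats a new answer as provisional and places it on a stack. If the agent returns to a state on the stack, it discards the answers along the loop it has just completed and searches again. The answers on the stack become permanent when the agent reaches a cached state or the episode ends.

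### 4.2. LEC: Algorithm

```
Algorithm 1  LEC (one episode)
Persistent: cache c with domain C, empty before the first episode
Input: start state x
 1: stack ← empty
 2: repeat
 3:    if x ∈ C then
 4:       u ← c(x)
 5:    else
 6:       if x is on the stack, delete its entry and all entries above it
 7:       u ← Plan(x); push (x,u)
 8:    apply u and observe y ∈ X ∪ {†}
 9:    if y ∈ C or y = †, move all stack entries into the cache
10:    x ← y
11: until x = †
```

LEC makes at most one call per step and does not use $P$, $r$ or $\gamma$. With MCTS-SPIBB as the planner, bootstrapped actions are still sampled afresh in line 8, so every step satisfies the SPIBB constraint.

The details of the rule matter. Consider instead replanning at uncached states and, after each episode, storing the last answer at every visited state. Take two states, each with two equally likely answers: *quit*, or *move* to the other state with survival probability $\gamma$. Start every episode at the first state. Replanning quits at the second state with probability $\gamma/(4-\gamma^2)$. In episode two, the simpler rule does so with the strictly larger probability
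$$\gamma\cdot\frac{\gamma}{4-\gamma^2}+(1-\gamma)\cdot\frac{\gamma}{4-2\gamma^2}.$$

## 5. Theoretical Analysis

Call a step *erased* if its stack entry is deleted in line 6. The *skeleton* of a run is the sequence of all its other steps, including those taken from cached states. The skeleton determines the cache. The last step of an episode is never erased.

For $C\subseteq X$, let $\Delta_\sigma(C)$ and $G_C$ be the determinant and the inverse of the block of $I-P_\sigma$ indexed by $X\setminus C$, with $\Delta_\sigma(X)=1$. Give a step $(x,u,y)$ the weight $\sigma(u|x)P(y|x,u)$, and give a path the product of its step weights. For $x\notin C$, the total weight of the closed paths at $x$ that avoid $C$, including the empty path, is $G_C(x,x)$. Cramer's rule gives
$$G_C(x,x)=\Delta_\sigma(C\cup\{x\})/\Delta_\sigma(C).\tag{1}$$
In particular, all these determinants are positive.

**Lemma 5.1.** *Let $\omega$ be a skeleton of the first $k$ episodes that is possible for some planner. Let $c$, with domain $C$, be its final cache, and let $W(\omega)$ be the product of $P(y|x,u)$ over its steps. For every planner $\sigma$,*
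$$\Pr\nolimits_\sigma(\omega)=W(\omega)\,\frac{\Delta_\sigma(C)}{\Delta_\sigma(\emptyset)}\prod_{x\in C}\sigma(c(x)|x).\tag{2}$$

*Proof.* An *excursion* is a maximal run of consecutive steps from uncached states within one episode. Consider an excursion that begins with cached set $C_0$, commits the stack $(x_1,u_1),\dots,(x_l,u_l)$, and ends at $x_{l+1}\in C_0\cup\{\dagger\}$. Put $C_i=C_0\cup\{x_1,\dots,x_i\}$.

Cut the excursion at its last visits to $x_1,\dots,x_l$. For each $i$ in turn, it consists of a closed path at $x_i$ avoiding $C_{i-1}$, followed by the step $(x_i,u_i,x_{i+1})$. This decomposition is unique. Conversely, every such concatenation commits the given stack and erases precisely its closed paths.

By (1), summing over the closed paths contributes the factor
$$\prod_{i=1}^lG_{C_{i-1}}(x_i,x_i)=\Delta_\sigma(C_l)/\Delta_\sigma(C_0).$$
These factors telescope over successive excursions. Each skeleton step contributes its transition probability, and each committed answer contributes its planner probability once. ∎

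The first theorem establishes exactness. Erased steps are really executed and earn reward, yet the skeleton does not record them. We recover their contribution from the distribution of the last step.

**Theorem 5.2.** *In the setting of Section 3, LEC is exact. Moreover, it can be coupled with a random table $d$ of law*
$$\mu(d)=\frac{\Delta_d(\emptyset)}{\Delta_\sigma(\emptyset)}\prod_{x\in X}\sigma(d(x)|x)$$
*so that all but at most $|X|$ episodes follow $d$ and make no planner call.*

*Proof.* Call a function $f(\sigma)$ *row-affine* if it is affine in each $\sigma(\cdot|x)$ when the others are fixed. Expanding one state at a time gives
$$f(\sigma)=\sum_df(d)\prod_x\sigma(d(x)|x).$$
We apply this expansion three times.

First, $\Delta_\sigma(\emptyset)$ is row-affine, so $\mu$ is a probability distribution.

Second, $\Delta_\sigma(C)$ is row-affine and does not involve the rows in $C$. By (2), $\Delta_\sigma(\emptyset)\Pr_\sigma(\omega)$ is row-affine. Hence
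$$\Pr\nolimits_\sigma(\omega)=\sum_d\mu(d)\Pr\nolimits_d(\omega).\tag{3}$$

Third, $\Delta_\sigma(\emptyset)G_\sigma(z,x)$ is a cofactor of $I-P_\sigma$ that omits row $x$. Its product with $\sigma(u|x)$ is therefore row-affine, and
$$G_\sigma(z,x)\sigma(u|x)=\sum_d\mu(d)\,G_d(z,x)\,\mathbf 1[d(x)=u].\tag{4}$$

For any agent, each application of $u$ at $x$ ends the episode with conditional probability $\kappa(x,u)$. Summing over steps gives
$$\Pr\big(\text{episode }k\text{ ends with }(x,u,\dagger)\big)=\kappa(x,u)\,O_k(x,u).\tag{5}$$
For LEC, the event in (5) is determined by the skeleton. With a deterministic planner $d$, LEC simply follows $d$. Thus (3) and (5) give
$$\kappa(x,u)O_k(x,u)=\sum_d\mu(d)\,\kappa(x,u)\,G_d(z_k,x)\,\mathbf 1[d(x)=u].$$
Dividing by $\kappa(x,u)>0$ and using (4) proves exactness.

Since (3) holds for every $k$, the infinite skeleton has the law obtained by drawing $d\sim\mu$ and running LEC with planner $d$. We may therefore couple the run with $d$ so that the cache always agrees with $d$. Every episode that calls the planner adds an entry to the cache, so there are at most $|X|$ such episodes. ∎

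**Corollary 5.3.** *Fix the dataset and the simulation budget. If replanning MCTS-SPIBB loses at most $\zeta$ against the baseline in the true environment, then so does every episode of LEC, in expectation. The table $d$ of Theorem 5.2 satisfies, for all $z\in X$ and $t>0$,*
$$\Pr\big(V^*(z)-V^d(z)\ge t\big)\le\big(V^*(z)-V^\sigma(z)\big)/t .$$

*Proof.* The first claim follows from exactness. By (4), $\mathbb E V^d=V^\sigma$. Apply Markov's inequality to $V^*(z)-V^d(z)\ge0$. ∎

The corollary transfers whatever guarantee replanning has. An individual table can still be worse than the baseline.

The second theorem bounds the number $N_x$ of planner calls at $x$ over all episodes. Let $\mathrm{Geom}(g)$ denote the geometric law on $\{1,2,\dots\}$ with mean $g$.

**Theorem 5.4.** *Under LEC, $N_x$ is stochastically dominated by $\mathrm{Geom}(G(x,x))$. It has exactly this law if some episode starts at $x$. In particular, with MCTS-SPIBB the expected lifetime number of searches is at most*
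$$\operatorname{tr}G\le H|X|\le\frac{|\mathcal D|}{2N_\wedge(1-\gamma)}.$$

*Proof.* Let $N$ count the calls at $x$ in the first $k$ episodes, and fix $\theta\in(0,1)$. Repeat the proof of Lemma 5.1 with an extra factor $\theta$ for each call at $x$. Let $\Delta^\theta$ denote the determinants after row $x$ of $P_\sigma$ is multiplied by $\theta$. For a skeleton of positive probability, dividing by (2) gives
$$\mathbb E[\theta^N\mid\omega]=\theta^{\mathbf 1[x\in C]}\,\frac{\Delta^\theta(C)}{\Delta(C)}\,\frac{\Delta(\emptyset)}{\Delta^\theta(\emptyset)}.$$

Let $\varphi_g=1/(\theta+(1-\theta)g)$, which is the generating function of $\mathrm{Geom}(g)-1$. For any set $B\not\ni x$, linearity in row $x$ and (1) give
$$\Delta^\theta(B)=\theta\Delta(B)+(1-\theta)\Delta(B\cup\{x\})=\Delta(B)/\varphi_{G_B(x,x)}.$$

If $x\in C$, then $\Delta^\theta(C)=\Delta(C)$, so $\mathbb E[\theta^N|\omega]=\theta\varphi_{G(x,x)}$. This is the stated geometric law.

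If $x\notin C$, then $\mathbb E[\theta^N|\omega]\,\varphi_{G_C(x,x)}=\varphi_{G(x,x)}$. So $N$ plus an independent nonnegative variable has law $\mathrm{Geom}(G(x,x))-1$, and domination again holds.

Average over $\omega$ and let $k\to\infty$. If an episode starts at $x$, then $x$ is cached by its end, so the first case applies from then on. ∎

The third theorem shows that this constant cannot be improved. An *exit* at $x$ is an answer after which $x$ cannot be reached again in that episode.

**Theorem 5.5.** *Let $q$ be an exit at $x$ with $\sigma(q|x)=0$. For $\eta\in[0,1]$, let $\sigma_\eta$ answer $q$ at $x$ with probability $\eta$ and otherwise behave as $\sigma$. Fix $k$, put $h=G(z_k,x)/G(x,x)$, and let $0\le\varepsilon\le h/8$.*

*Consider an agent that may know everything except $\eta$. Suppose that, for every $\eta$, its $O_k(x,q)$ is within $\varepsilon$ of that of replanning with $\sigma_\eta$. Then, under $\sigma$,*
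$$\mathbb E N_x\ge\big(\sqrt h-\sqrt{2\varepsilon}\big)^2\,G(x,x).$$
*In particular, if some episode starts at $x$, every exact agent has $\mathbb EN_x\ge G(x,x)$.*

*Proof.* Assume $h>0$ and write $g=G(x,x)$. Replanning with $\sigma$ reaches $x$ with probability $h$ and, from $x$, returns with probability $1-1/g$. Replanning with $\sigma_\eta$ therefore uses the exit with probability
$$\frac{h\eta}{1-(1-\eta)(1-1/g)}\ge\frac{ht}{1+t},\qquad t=\eta g .$$
An exit is used at most once per episode, so $O_k(x,q)$ is the probability of using it. For the agent, this probability is at least $ht/(1+t)-\varepsilon$ under $\sigma_\eta$ and at most $\varepsilon$ under $\sigma$.

Couple the two runs by independently overwriting each answer at $x$ with $q$, with probability $\eta$. They agree until the first overwritten call, so they differ with probability at most $\sum_{j\ge1}\eta\Pr_\sigma(N_x\ge j)=\eta\,\mathbb EN_x$. Hence
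$$\frac{\mathbb EN_x}{g}\ge\frac h{1+t}-\frac{2\varepsilon}t .$$

If $\varepsilon=0$, let $t\to0$. Otherwise put $b=\sqrt{2\varepsilon/h}\le1/2$ and take $t=b/(1-b)\le1$. The right side becomes $h(1-b)^2$. ∎

Some assumption is needed: an agent that knows that all answers at $x$ have the same transitions needs only one call there. For an agent that is not given $P$ and is exact for every $P$, any unused answer $q$ suffices. Such an agent never applies $q$ under $\sigma$, so it behaves as it would if $q$ were an exit.

The fourth theorem shows that a finite lifetime cost is no longer possible if we ask to preserve the distribution of the return.

**Theorem 5.6.** *Consider one state with two answers, each paying 1. "Stay" continues with probability $\gamma$, and "quit" ends the episode. Suppose that, for every planner, each episode of an agent has the return distribution of replanning. When the planner always answers "stay", the expected number $n_k$ of calls in the first $k$ episodes satisfies*
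$$n_k\ge\ln(k+1)/\lambda,\qquad\lambda=\ln(1/\gamma).$$
*Conversely, in every decision process, $1+(1+\ln k)/\lambda$ expected calls per state suffice to preserve the trajectory distribution of each of the first $k$ episodes.*

*Proof.* Charge calls made between episodes to the next episode, so that $n_0=0$. We may assume $n_k<\infty$. Give episode $k+1$ a hidden independent lifetime $Z$ with $\Pr(Z>L)=\gamma^L$.

Consider how the agent would act if this lifetime never expired. Let $J$ be the step at which it quits, and let $M_L$ count its calls in this episode up to its $L$-th decision. Both are independent of $Z$, and the return is $\min(Z,J)$.

If the planner quits with probability $\eta$, matching the return distribution forces $\Pr(J\le L)=1-(1-\eta)^L$. The coupling in Theorem 5.5 gives
$$1-(1-\eta)^L\le\eta\,(n_k+\mathbb EM_L),$$
with expectations taken at $\eta=0$. Letting $\eta\to0$ yields $\mathbb EM_L\ge L-n_k$. Therefore
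$$n_{k+1}-n_k=\mathbb EM_Z\ge\mathbb E(Z-n_k)^+\ge H\gamma^{n_k}.$$
The last inequality holds because $\mathbb E(Z-n)^+$ equals the convex function $H\gamma^n$ at nonnegative integers and is linear between them. Since $\lambda H\ge1$,
$$e^{\lambda n_{k+1}}\ge e^{\lambda n_k}(1+\lambda H\gamma^{n_k})\ge e^{\lambda n_k}+1 .$$
Induction proves the lower bound.

For the converse, keep a list of answers for each state and extend it when needed. Use its $j$-th entry at the $j$-th visit within each episode. Each episode then reads independent answers. The number of calls at a state is at most the length of the longest episode. Each length is at most $\lceil E_i/\lambda\rceil$ for a standard exponential variable $E_i$, and $\mathbb E\max_{i\le k}E_i\le1+\ln k$. ∎

## 6. Comparison with First-Answer Caching

We now quantify the discrepancy that LEC removes. The first-answer agent follows a table whose entries are independent samples from $\sigma$.

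**Results on safety.** Run MCTS-SPIBB with uniform rollouts, untried actions first, and tree nodes indexed by paths from the root. Let the exploration constant be a fixed multiple of $H$, the bound on the return. Stop simulations when $\gamma^{\mathrm{depth}}$ falls below a fixed $\epsilon_0\in(0,1)$.

**Proposition 6.1.** *For every $m\ge3$ there is a sequence of instances, with rewards in $[-1,1]$ and an exact model, on which the expected values of replanning, the baseline and the first-answer agent, divided by $H$, tend to $1/2$, $3/8$ and $1/4$. On another such sequence they tend to $-1/2$, $-3/8$ and $-1/4$.*

*Proof.* The initial state has two non-bootstrapped actions with reward zero. *Wait* stays there. *Go* moves uniformly to one of $n$ absorbing states, the $i$-th of which pays $i/n$ per step. The baseline goes with probability $3(1-\gamma)$. Let $\gamma\to1$ and $n\to\infty$.

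The $j$-th simulation through root action $a$ has return, divided by $H$, equal to
$$(\gamma^\tau-\gamma^D)^+\lceil nU_{a,j}\rceil/n.$$
Here $D$ is the cutoff depth, $\tau$ is the absorption time, and the $U_{a,j}$ are independent and uniform on $[0,1]$. The tree has depth at most $m$ and rollouts are uniform, so $\tau$ is bounded in probability. These finitely many returns thus converge in probability to $(1-\epsilon_0)U_{a,j}$.

After each action has been tried once, the root's choices and its final answer are determined by finitely many comparisons, which are almost surely strict in the limit. The limit is symmetric in the two actions. Hence $\sigma(\text{go})\to1/2$.

Going with probability $p$ at every visit has value
$$\frac{p}{1-\gamma(1-p)}\cdot\gamma H\,\frac{n+1}{2n}.$$
This gives the limits $1/2$ and $3/8$. The first-answer agent waits forever with probability tending to $1/2$, which gives $1/4$. The same argument applies after negating the rewards. ∎

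Thus a positive evaluation of the table does not certify the online agent, and conversely. The instances depend on $m$, so they do not conflict with convergence as $m\to\infty$ on a fixed MDP.

**Results on loss.** Let $\ell_{\rm re}$ and $\ell_{\rm first}$ be the expected losses of the two agents against $V^*$, each maximized over start states.

**Proposition 6.2.** *For every decision process and planner,*
$$\ell_{\rm re}/H\le\ell_{\rm first}\le H^2\ell_{\rm re}.$$
*Over general planners, the factor $H$ is optimal, and $H^2$ cannot be replaced by less than $\gamma H^2/8$.*

*Proof.* The loss of an agent is the expected sum, over its steps, of the nonnegative gaps
$$\delta(x,u)=V^*(x)-r(x,u)-\sum_{y\in X}P(y|x,u)V^*(y).$$
Put $\bar\delta=\max_x\sum_u\sigma(u|x)\delta(x,u)$. The first step alone shows that both losses are at least $\bar\delta$. Also $\ell_{\rm re}\le H\bar\delta$, which proves the first inequality.

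The first-answer agent visits at most $H$ distinct states in expectation. At each first visit, the new answer has conditional expected gap at most $\bar\delta$. Given that answer, it is used at most $H$ times in expectation. Thus $\ell_{\rm first}\le H^2\bar\delta$, which proves the second inequality.

For tightness of $H$, take one state where staying is free and continues with probability $\gamma$, while quitting costs 1 and has planner probability $\eta$. Then $\ell_{\rm first}=\eta$ and $\ell_{\rm re}=\eta/(1-\gamma(1-\eta))$. Let $\eta\to0$.

For $H^2$, take a hub and $n$ leaves. At the hub, the planner quits or moves to a uniform leaf, each with probability $1/2$. At a leaf, it stalls in place with probability $\eta$ and otherwise moves to the hub. Every answer other than quitting continues with probability $\gamma$. Stalling costs 1 and everything else is free.

Under replanning, the expected number $a$ of leaf steps from a leaf satisfies $a\le1+\eta a+(1-\eta)a/2$. Hence $\ell_{\rm re}\le2\eta/(1-\eta)$. Counting only tables that move at the hub and stall at exactly one leaf gives
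$$\ell_{\rm first}\ge\frac{n\eta(1-\eta)^{n-1}}2\cdot\frac{\gamma/n}{1-\gamma^2(1-1/n)}\cdot H .$$
Let $\eta\to0$ and then $n\to\infty$. The resulting lower bound on the ratio tends to $\gamma H^2/(4(1+\gamma))\ge\gamma H^2/8$. ∎

## 7. Conclusion

Loop erasure lets MCTS-SPIBB stop searching after finitely many calls while keeping the expected return of replanning in every episode. The proof relies on geometric termination, a fixed planner and a cache that never evicts entries. Relaxing these assumptions remains open. So does the question of whether finitely many calls can also preserve the variance of the return.

## References

Avena, L. and Gaudillière, A. Random spanning forests, Markov matrix spectra and well distributed points. arXiv:1310.1723, 2013.

Castellini, A., Bianchi, F., Zorzi, E., Simão, T. D., Farinelli, A., and Spaan, M. T. J. Scalable safe policy improvement via Monte Carlo tree search. *ICML*, 2023.

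Feinberg, E. A. and Rothblum, U. G. Splitting randomized stationary policies in total-reward Markov decision processes. *Mathematics of Operations Research*, 37:129–153, 2012.

Kocsis, L. and Szepesvári, C. Bandit based Monte-Carlo planning. *ECML*, 2006.

Kong, D. and Indelman, V. Open-loop POMDP simplification and safe skipping of replanning with formal performance guarantees. arXiv:2604.01352, 2026.

Kuhn, H. W. Extensive games and the problem of information. *Contributions to the Theory of Games II*, 1953.

Laroche, R., Trichelair, P., and Tachet des Combes, R. Safe policy improvement with baseline bootstrapping. *ICML*, 2019.

Lawler, G. F. and Limic, V. *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.

Main, J. C. A. and Randour, M. Different strokes in randomised strategies: Revisiting Kuhn's theorem under finite-memory assumptions. arXiv:2201.10825, 2022.

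Marchal, P. Loop-erased random walks, spanning trees and Hamiltonian cycles. *Electronic Communications in Probability*, 5:39–50, 2000.

Müller, J. and Montúfar, G. The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs. *ICLR*, 2022.

Petrik, M., Ghavamzadeh, M., and Chow, Y. Safe policy improvement by minimizing robust baseline regret. *NeurIPS*, 2016.

Piccione, M. and Rubinstein, A. On the interpretation of decision problems with imperfect recall. *Games and Economic Behavior*, 20:3–24, 1997.

Thomas, P. S., Theocharous, G., and Ghavamzadeh, M. High confidence policy improvement. *ICML*, 2015.

Wilson, D. B. Generating random spanning trees more quickly than the cover time. *STOC*, 1996.
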